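\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dun}{d_\beta(\D_1\sqcup\D_2\to\D_1)}

\begin{document}

\title{The Composition of Finite Learning Tasks:\\ What a Joint Model Retains of its Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Achille, Paolini, Mbeng and Soatto proved that the optimal model of the union of two learning tasks determines the optimal model of each, provided that both tasks are sufficiently large i.i.d.\ samples from computable sources. We prove a composition theorem for arbitrary finite datasets. It bounds the distance from the union to one task by a quantity read off the Structure Function of that task, plus the complexity of its inputs and a logarithmic term. The bound does not depend on the other task, and its leading coefficient is optimal. For sampled tasks, we give a bound that holds at every sample size, allows non-computable label distributions, and involves the complexity of the input distribution in place of that of the inputs. On a finite input alphabet $\X$, we show that the worst-case distance from a union to a task with $N$ samples is $\Theta(|\X|\log\log N)$.
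\end{abstract}

\section{Introduction}

A model is often trained on several tasks at once and then specialized to one of them. One expects the second step to be cheap, since the model has already seen the data. But a learner that pays for every bit it stores may find that what it learned for one task is a passable substitute for what it would have learned for another. How much can be lost in this way? Can we tell, by looking at a task alone, that its solution will survive joint training with any other task?

Achille, Paolini, Mbeng and Soatto \cite{apms} give a language for these questions. They represent a task by a dataset $\D$, and its solutions by the models that minimize the loss plus $\beta$ times the Kolmogorov complexity. The distance $d_\beta(\D\to\D')$ counts the bits needed to turn a solution of $\D$ into a solution of $\D'$. Their composition theorem \cite[Section 4]{apms} states that
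\begin{equation}\label{eq:old}
\dun=O(1)
\end{equation}
with high probability, if $\D_1$ and $\D_2$ are sufficiently large samples from fixed sources with computable conditional distributions. The proof uses finite alphabets and waits until both sources are identified exactly. It gives no bound on the number of samples needed, and does not apply to a task that is still being learned.

We remove these restrictions. Write $k_\beta(\D)$ for the complexity of the simplest solution of $\D$ at level $\beta$, and $N$ for the size of $\D_1$. Our results are the following.

\begin{enumerate}
\item We prove a \emph{composition theorem for all finite datasets} (Theorem~\ref{thm:main}). If $\x$ is the list of inputs of $\D_1$ and $\gamma$ is of order $\epsilon^{-1}\beta\log N$, then for every $\D_2$
\[
\dun\le(1+\epsilon)\big(k_\beta(\D_1)-k_\gamma(\D_1)\big)+O\big(K(\x)+\log N\big).
\]
The leading coefficient cannot be made smaller than $1$ (Proposition~\ref{prop:sharp}), and the term $K(\x)$ cannot be dropped (Proposition~\ref{prop:inputs}).

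\item If $\D_1$ is an i.i.d.\ sample and $\beta>1$, we give a bound \emph{at every sample size} that involves the complexity of the input distribution in place of $K(\x)$ (Theorem~\ref{thm:sampled}). The input space is infinite, the label distribution need not be computable, and $\D_2$ is any fixed dataset.

\item On a finite alphabet, we drop all hypotheses on the datasets and find the \emph{exact order of the worst case}, which is $|\X|\log\log N$ (Theorem~\ref{thm:finite}). With the same precision, the formula of \cite{apms} that expresses the distance as a difference of complexities holds for all pairs of datasets.
\end{enumerate}

\noindent Our error terms are not constant, and the third result shows that for arbitrary datasets they cannot be. For $\beta>1$, the constant bound \eqref{eq:old} reappears once the source is identified (Remark~\ref{rem:limit}).

\subsubsection*{Organization of the paper}

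Section~\ref{sec:prelim} recalls the definitions. Sections~\ref{sec:arbitrary}, \ref{sec:sampled} and \ref{sec:finite} treat arbitrary datasets, sampled datasets and finite alphabets, and can be read independently. Section~\ref{sec:discussion} lists open problems. All proofs are in the Appendix.

\subsubsection*{Related work}

The distance of \cite{apms} is applied to the dynamics of fine-tuning in \cite{ams}. We know of no earlier version of \eqref{eq:old} for a given sample size or for arbitrary data. Sufficient statistics of an individual string are studied in \cite{gtv,vv04} and surveyed in \cite{vs}. We use a result of Vereshchagin and Vit\'anyi from this theory: an object with many descriptions of a given quality has a simpler one of the same quality \cite[Theorem 2 and Lemma 6]{vv10}.

The second ingredient of Theorem~\ref{thm:main} comes from multicalibration \cite{hkrr}. B{\l}asiok et al.\ \cite{bghkn} show that minimizing a loss with a size penalty yields a multicalibrated predictor, and Lemma~\ref{lem:calibration} is a version of their argument. They also use a telescoping argument like that of Corollary~\ref{cor:levels}. Gopalan et al.\ \cite{omni} show that a multicalibrated predictor can replace the labels when minimizing a loss. These results compare the losses of predictors. To bound $d_\beta$ we must recover the competing predictor itself.

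For sampled data, exact identification and Hellinger bounds for minimum complexity estimators are due to Barron and Cover \cite{bc}. We use their likelihood ratio method, with a localized weight in the spirit of Zhang \cite{zhang} and a standard packing argument. Corollary~\ref{cor:sizes} is analogous to Solomonoff's bound on the total prediction error \cite{sol}.

\section{Preliminaries and nomenclature}
\label{sec:prelim}

Labels belong to a fixed finite set $\Y\supseteq\{0,1\}$. The input space $\X$ is the set of all binary strings, except in Section~\ref{sec:finite}. A \emph{dataset}, or \emph{task}, is a finite multiset $\D=\{(x_i,y_i)\}_{i=1}^N$. A \emph{model} is a computable conditional distribution $p(y|x)$, and its loss is $L_\D(p)=\sum_i-\log p(y_i|x_i)$. We write $\log$ for the logarithm in base $2$.

Fix an optimal prefix machine. A \emph{program} for $p$ is one that outputs an algorithm computing $p(y|x)$ to any requested precision. We write $p^*$ for a shortest program, $K(p)$ for its length, and $K(p|z)$ for the shortest length when a string $z$ is given. The same notation applies to other computable functions. For two models we set $K(p|q)=K(p|q^*)$. All our results hold for every choice of shortest programs.

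We use standard facts from \cite{lv}: Kraft's inequality, the coding theorem, the identity $K(p^*)=K(p)+O(1)$, and symmetry of information for strings,
\[
K(u,v)=K(u)+K(v|u)+O(\log K(u,v)).
\]
Unless stated otherwise, constants depend only on $\Y$ and on the machine.

\begin{definition}[\cite{apms}]
Let $C_\beta(\D)=\min_p\,[L_\D(p)+\beta K(p)]$, where $\beta>0$. A minimizer is a \emph{$\beta$-sufficient statistic} of $\D$. It is \emph{$\beta$-minimal} if it has the least complexity among minimizers. The \emph{distance} at level $\beta$ is
\[
d_\beta(\D\to\D')=\max_{p}\min_{p'}K(p'|p),
\]
where $p$ and $p'$ range over the $\beta$-minimal sufficient statistics of $\D$ and $\D'$. The \emph{union} $\D_1\sqcup\D_2$ consists of the samples $(\langle j,x\rangle,y)$ with $j\in\{1,2\}$ and $(x,y)\in\D_j$.
\end{definition}

Let $k_\beta(\D)$ be the complexity of a $\beta$-minimal sufficient statistic $p_\beta$. Comparing $p_\beta$ with $p_\gamma$ at both levels gives
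\begin{equation}\label{eq:monotone}
k_\gamma(\D)\le k_\beta(\D)\quad\text{and}\quad L_\D(p_\gamma)\ge L_\D(p_\beta)\qquad\text{for }\gamma>\beta.
\end{equation}
The \emph{Structure Function} is $S_\D(t)=\min_{K(p)\le t}L_\D(p)$. The number $k_\beta(\D)$ is the first point at which it touches its supporting line of slope $-\beta$. Thus $k_\beta(\D)-k_\gamma(\D)$ is small when the graph has a corner that supports both slopes $-\beta$ and $-\gamma$.

\section{Composition of Arbitrary Tasks}
\label{sec:arbitrary}

Some bits of a solution barely pay for themselves, and a small change of circumstances may cause them to be dropped. Others would be worth storing at a much higher price. Our main result bounds the information lost in a union by the number of bits of the first kind.

\begin{theorem}[Composition of finite tasks]\label{thm:main}
There is a constant $c\ge2$ with the following property. Let $\D_1$ be a dataset with $N\ge2$ samples, let $\x$ be the sorted list of its inputs, and put $\ell=K(\x)+\log N$. Let $\beta\ge1$, $0<\epsilon\le1$ and $\gamma\ge c\,\epsilon^{-1}\beta\log N$. Then, for every dataset $\D_2$,
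\begin{equation}\label{eq:main}
\dun\le(1+\epsilon)\big(k_\beta(\D_1)-k_\gamma(\D_1)\big)+O(\ell).
\end{equation}
The same bound holds for $K(p^*|\bar q^{\,*})$, for every $\beta$-minimal sufficient statistic $p$ of $\D_1$ and every $\beta$-sufficient statistic $\bar q$ of $\D_1\sqcup\D_2$.
\end{theorem}

The second task may have any size and may be chosen after seeing the first. The labels of $\D_1$ may be noisy, and its solution need not have a small loss. If the inputs are the indices $1,\dots,N$, then $\ell=O(\log N)$. The proof relativizes, so the error is also $O(\log N)$ for arbitrary inputs if all complexities, including those that define the statistics, are conditioned on $\x$. Finally, repeating each sample $R$ times turns level $\beta$ into level $R\beta$. Hence the theorem extends to $\beta<1$, with $N\lceil1/\beta\rceil$ in place of $N$.

The differences in \eqref{eq:main} telescope, so a large loss of information can occur only at a few levels.

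\begin{corollary}\label{cor:levels}
In the setting of Theorem~\ref{thm:main}, let $\beta_j=\beta\,(c\log N)^j$. There is a constant $c'$ such that
\[
\sum_{j\ge0}\Big(\max_{\D_2}d_{\beta_j}(\D_1\sqcup\D_2\to\D_1)-c'\ell\Big)_+\le2\,k_\beta(\D_1).
\]
\end{corollary}

\subsection{Sufficient Statistics are Calibrated}

For a function $g$ on $\X\times\Y$ and a model $q$, define the following sums over the samples of $\D_1$:
\[
\hat E g=\sum_{i}g(x_i,y_i),\qquad E_qg=\sum_i\sum_yq(y|x_i)\,g(x_i,y).
\]
The proof of Theorem~\ref{thm:main} starts from the fact that no simple test can tell the true labels from those predicted by a sufficient statistic.

\begin{lemma}\label{lem:calibration}
Suppose that $q$ is a $\beta$-sufficient statistic of $\D_1$ and $z=q^*$. Alternatively, suppose that $q(y|x)=\bar q(y|\langle1,x\rangle)$ and $z=\bar q^{\,*}$, where $\bar q$ is a $\beta$-sufficient statistic of $\D_1\sqcup\D_2$. In both cases, for every model $f$ and every computable $g\colon\X\times\Y\to[-1,1]$,
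\begin{align}
L_{\D_1}(q)&\le L_{\D_1}(f)+\beta\,(K(f|z)+O(1)),\label{eq:stable}\\
|\hat Eg-E_qg|&\le E_qg^2+\beta\,(K(g|z)+O(1)).\label{eq:calibrated}
\end{align}
\end{lemma}

Given the joint model, we treat its predictions as labels and search for a model that fits them as well as $p$ does and is as simple. Suppose that $t$ bits are still needed to recover $p$ from the model we find. Calibration shows that the divergence between the two is $O(\beta(t+\ell)\log N)$. From this we construct a model that is about $t$ bits simpler than $p$, and whose loss is larger by only $O(\beta(t+\ell)\log N)$. Comparing it with the solution at level $\gamma$ bounds $t$.

\subsection{Necessity of the Two Terms}

Without a corner in the Structure Function, almost the whole solution can be lost. This happens even if the second task only repeats samples of the first.

\begin{proposition}[The leading coefficient is optimal]\label{prop:sharp}
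For every $\epsilon>0$ and every sufficiently large $\beta$, there are datasets $\D_1,\D_2$ with $N\to\infty$ such that $K(\x)=O(\log N)$, $k_\beta(\D_1)=\Omega(N)$, and
\[
\dun\ge(1-\epsilon)\,k_\beta(\D_1).
\]
Every sample of $\D_2$ occurs in $\D_1$. The constants depend on $\epsilon$ and $\beta$.
\end{proposition}

If the inputs are complex, two unrelated rules can agree on all of them. Then even a sharp corner gives no protection.

\begin{proposition}[The inputs matter]\label{prop:inputs}
Fix $\beta>0$. For all large $n$ there are a computable source of complexity $O(n)$ and a dataset $\D_2$ with $n^3$ samples such that the following holds. If $\D_1$ consists of $N\ge n^2$ i.i.d.\ samples from the source, then with probability $1-o(1)$
\[
k_\gamma(\D_1)=n+O(\log n)\ \text{ for all }0<\gamma\le\frac{N}{40n},\qquad \dun\ge n-O(\log n).
\]
\end{proposition}

For $N=n^2$ the distance is about $\sqrt N$ or more, whereas \eqref{eq:main} without $K(\x)$ would give $O(\log N)$. This source does not have full support. Letting $N\to\infty$ shows that some condition on the support is needed in \eqref{eq:old} too, if its constant is to be independent of the sources.

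\section{Composition of Sampled Tasks}
\label{sec:sampled}

Random inputs have a large complexity $K(\x)$, even when their distribution is simple. In this case a different argument applies. Let $\mu$ be a computable distribution on $\X$, and let $\theta(y|x)$ be any conditional distribution. Define the Hellinger distance $h$, and the cost of approximating $\theta$, by
\[
h^2(p,q)=\sum_{x,y}\mu(x)\Big(\sqrt{p(y|x)}-\sqrt{q(y|x)}\Big)^2,\qquad
\kappa(r)=\min\{K(f):h^2(\theta,f)\le r\}.
\]
The function $\kappa$ is non-increasing, and it is finite for $r>0$.

\begin{theorem}[Composition at every sample size]\label{thm:sampled}
Let $\beta>1$ and $0<\delta<1/6$. Let $\D_2$ be any fixed dataset that can be written down in $n\ge2$ bits, and let $\D_1$ consist of $N\ge4$ i.i.d.\ samples from $\mu(x)\theta(y|x)$. Let $m\ge\kappa(\delta^2/N)+\log(n/\delta)$. Then, with probability at least $1-6\delta$,
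\[
\dun\le\frac{\beta}{\beta-1}\Big[\kappa\Big(\frac{\delta^2}{N}\Big)-\kappa\Big(\frac{cm}{N}\Big)\Big]+O\Big(K(\mu)+\log\frac m\delta+\log\log N\Big).
\]
The constant $c$ and the implied constant depend only on $\beta$, $\Y$ and the machine.
\end{theorem}

The bracket counts the bits of the source that become visible around the current sample size. Bits that became visible much earlier, and bits that are still out of reach, do not contribute to it. A computable source has finitely many bits, so the bracket is rarely large.

\begin{corollary}\label{cor:sizes}
Suppose in addition that $\theta$ is computable, and take $m=K(\theta)+\log(n/\delta)$. For all but at most $K(\theta)$ values of $\lfloor\log N\rfloor$, with probability at least $1-6\delta$,
\[
\dun=O\big(K(\mu)+\log(m/\delta)+\log\log N\big).
\]
\end{corollary}

The linear dependence on $K(\mu)$ cannot be improved, as the source of Proposition~\ref{prop:inputs} shows.

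\section{Tasks on a Finite Alphabet}
\label{sec:finite}

We now let $\X$ be finite, as in the proof of \eqref{eq:old} in \cite{apms}. A solution then has only $O(|\X|\log N)$ bits, so logarithmic precision is too coarse. The correct precision is exponentially finer, and requires no hypothesis on the data.

\begin{theorem}[Worst case on a finite alphabet]\label{thm:finite}
Fix a finite set $\X$ and $\beta>0$. As $N\to\infty$, we have:
\begin{enumerate}
\item The distance from a union to one of its parts satisfies
\[
(1-o(1))\,|\X|\log\log N\le\max_{|\D_1|\le N,\ \D_2}\dun\le O(|\X|\log\log N).
\]
\item For all datasets $\D_1,\D_2$ with at most $N$ samples,
\[
d_\beta(\D_1\to\D_2)=k_\beta(\D_1\sqcup\D_2)-k_\beta(\D_1)+O(|\X|\log\log N).
\]
\end{enumerate}
The implied constants do not depend on $\X$ or $\beta$, once $N\ge N_0(\X,\beta)$.
\end{theorem}

The second part extends the corollary of \eqref{eq:old} that motivates, in \cite{apms}, a distance for neural networks.

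\section{Discussion and Open Problems}
\label{sec:discussion}

A joint model can determine the solution of a task long before any source is identified, and even if there is no source. It is enough that the inputs are simple and that the complexity of the solution changes little when the price of complexity is raised. Each of these two conditions rules out an actual way of losing the solution.

Several questions remain. We do not know whether the factor $\log N$ in the choice of $\gamma$ can be replaced by a constant. Theorem~\ref{thm:sampled} does not cover $\beta=1$, the level at which memorization breaks even. The two bounds in Theorem~\ref{thm:finite} differ by a constant factor. Finally, our results concern the distance defined by Kolmogorov complexity. It would be useful to have an analogue of Theorem~\ref{thm:main} for the parametric distance of \cite{apms}, for which $k_\beta-k_\gamma$ could be estimated by training at two levels of regularization.

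\begin{thebibliography}{99}

\bibitem{ams} A.~Achille, G.~Mbeng, and S.~Soatto. Dynamics and reachability of learning tasks. arXiv:1810.02440, 2018.

\bibitem{apms} A.~Achille, G.~Paolini, G.~Mbeng, and S.~Soatto. The information complexity of learning tasks, their structure and their distance. arXiv:1904.03292, 2019.

\bibitem{bc} A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37(4):1034--1054, 1991.

\bibitem{bghkn} J.~B{\l}asiok, P.~Gopalan, L.~Hu, A.~T. Kalai, and P.~Nakkiran. Loss minimization yields multicalibration for large neural networks. arXiv:2304.09424, 2023.

\bibitem{gtv} P.~G\'acs, J.~Tromp, and P.~Vit\'anyi. Algorithmic statistics. \emph{IEEE Transactions on Information Theory}, 47(6):2443--2463, 2001.

\bibitem{omni} P.~Gopalan, A.~T. Kalai, O.~Reingold, V.~Sharan, and U.~Wieder. Omnipredictors. arXiv:2109.05389, 2021.

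\bibitem{hkrr} U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, and G.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{International Conference on Machine Learning}, 2018.

\bibitem{lv} M.~Li and P.~Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}. Springer, third edition, 2008.

\bibitem{od} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{sol} R.~Solomonoff. Complexity-based induction systems: Comparisons and convergence theorems. \emph{IEEE Transactions on Information Theory}, 24(4):422--432, 1978.

\bibitem{vs} N.~Vereshchagin and A.~Shen. Algorithmic statistics: Forty years later. arXiv:1607.08077, 2016.

\bibitem{vv04} N.~Vereshchagin and P.~Vit\'anyi. Kolmogorov's structure functions and model selection. \emph{IEEE Transactions on Information Theory}, 50(12):3265--3290, 2004.

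\bibitem{vv10} N.~Vereshchagin and P.~Vit\'anyi. Rate distortion and denoising of individual data using Kolmogorov complexity. \emph{IEEE Transactions on Information Theory}, 56(7):3438--3454, 2010. arXiv:cs/0411014.

\bibitem{zhang} T.~Zhang. From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34(5):2180--2210, 2006.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Rounding and covering}

Models cannot be enumerated effectively, so we search over finite approximations. Let $F$ be a finite set of inputs, let $n\ge2$, and put $B=3|\Y|n^2$. A \emph{table} of order $n$ on $F$ assigns to each $x\in F$ a probability vector proportional to a vector of positive integers with sum at most $2B$. Its entries are at least $1/(2B)$. Given $F$, a table is a string of $O(|F|\log n)$ bits. We regard it as a model by using the uniform distribution outside $F$.

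To \emph{round} a model $p$, take integers $j_{xy}$ with $|j_{xy}-Bp(y|x)|\le1$, and let $a(y|x)$ be proportional to $j_{xy}+2$. The numerator lies in $[Bp+1,Bp+3]$ and the normalizing sum lies in $[B,B+3|\Y|]$. So $a$ is a table, and on $F$
\[
|a-p|\le n^{-2},\qquad a\ge p/(1+n^{-2}).
\]
In particular, rounding adds at most $1$ to the loss on any $n$ samples with inputs in $F$.

\begin{lemma}\label{lem:round}
In the setting of Theorem~\ref{thm:main}, every model $p$ has a rounding $a$ of order $N$, on the inputs of $\D_1$, such that $K(a|z)\le K(p|z)+O(\ell)$ for all strings $z$.
\end{lemma}

\begin{proof}
Let $M=N|\Y|+1$. For some $\xi\in\{0,\frac1M,\dots,\frac{M-1}M\}$, none of the numbers $Bp(y|x_i)+\xi$ is an integer, since each of them excludes at most one $\xi$. Their integer parts can then be computed from $\x$, $\xi$ and any program for $p$. Use these integer parts to round $p$.
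\end{proof}

The next lemma and its proof are essentially those of Vereshchagin and Vit\'anyi \cite{vv10}; see also \cite{vs}. We include the argument for the form that we need.

\begin{lemma}\label{lem:cover}
Suppose that an algorithm, described by $w$ bits, lists at most $2^j$ distinct strings $v$, each together with an explicit set $A_v$ of strings of length at most $n$. If $u$ belongs to $M\ge1$ of these sets, then $u\in A_v$ for a listed $v$ with
\[
K(v)\le j-\log M+O(w+\log(n+j+2)).
\]
\end{lemma}

\begin{proof}
Let $m=\lfloor\log M\rfloor$. For each $0\le i\le j$, divide the list into consecutive blocks of length $2^i$. When a block is completed, call a string \emph{heavy} if it belongs to at least $2^m/(j+1)$ of its sets, that is, to a fraction at least $\varphi=2^{m-i}/(j+1)$ of them. If $\varphi>1$, no string is heavy. Otherwise, some set of the block always contains a fraction at least $\varphi$ of the heavy strings not yet covered. So greedy selection covers them all with at most $(n+2)/\varphi$ sets.

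In total we select at most $(j+1)^2(n+2)2^{j-m}$ sets, and each is described by its position in the order of selection. The whole list is a union of at most $j+1$ completed blocks, so $u$ is heavy in one of them.
\end{proof}

\subsection{Arbitrary tasks}

\begin{proof}[Proof of Lemma~\ref{lem:calibration}]
In the first case, \eqref{eq:stable} follows from the optimality of $q$ and from $K(f)\le|z|+K(f|z)+O(1)$. In the second case, consider the model that agrees with $f$ on the first component and with $\bar q$ on the second. It has complexity at most $|z|+K(f|z)+O(1)$ and the same loss on $\D_2$ as $\bar q$. This again gives \eqref{eq:stable}.

Now let $f(y|x)=q(y|x)e^{g(x,y)}/Z_x$, where $Z_x$ normalizes. Then $K(f|z)\le K(g|z)+O(1)$. Since $\ln Z_x\le Z_x-1$, and $e^g\le1+g+g^2$ for $|g|\le1$, we have
\[
(\ln2)\big(L_{\D_1}(q)-L_{\D_1}(f)\big)=\hat Eg-\sum_i\ln Z_{x_i}\ge\hat Eg-E_qg-E_qg^2.
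\]
Apply \eqref{eq:stable}, and then repeat the argument with $-g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $L=L_{\D_1}$, $k=K(p)$ and $z=\bar q^{\,*}$, and let $q$ be the first component of $\bar q$. Comparison with the uniform model gives $k=O(N)$. All tables in this proof have order $N$ and are defined on the inputs of $\D_1$. They have $O(N\log N)$ bits, so symmetry of information holds for them and for $p^*$ with error $O(\ell)$. Turning a table into a model also costs $O(\ell)$ bits.

Let $\lambda=\lceil\ln(2B)\rceil$, so that $2\le\lambda=O(\log N)$. For two tables $a,b$, the function $s=\ln(a/b)$ satisfies $|s|\le\lambda$. Define $\KL(a\|b)=E_as$. We need three estimates on $s$.

First, every real $s$ satisfies $s^2\le(2+\max(s,0))(s-1+e^{-s})$. For $s\le0$ this follows from the Taylor series. For $s\ge0$, the difference of the two sides is $s-2+(2+s)e^{-s}$, which vanishes at $0$ and has derivative $1-(1+s)e^{-s}\ge0$. Since $E_a(e^{-s}-1)=0$, we get
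\begin{equation}\label{eq:bernstein}
E_as^2\le2\lambda\,\KL(a\|b).
\end{equation}
Next, let $(f,w)$ be either $(p,p^*)$ or $(q,z)$. Apply \eqref{eq:calibrated} to $s/(16\lambda)$ and to $s^2/(2\lambda^2)$, extended by zero to the other inputs. If $\tau\ge\beta\,(K(a,b|w)+c_1\ell)$ for a suitable constant $c_1$, we obtain
\begin{align}
|\hat Es-E_fs|&\le\frac{E_fs^2}{16\lambda}+16\lambda\tau,\label{eq:first}\\
|\hat Es^2-E_fs^2|&\le\tfrac12E_fs^2+2\lambda^2\tau.\label{eq:second}
\end{align}

From now on, $a$ is the rounding of $p$ given by Lemma~\ref{lem:round}. Thus $K(a|p^*)=O(\ell)$ and $L(a)\le L(p)+1$. Also $|E_pg-E_ag|\le|\Y|\lambda^2/N=O(1)$ whenever $|g|\le\lambda^2$.

\medskip\noindent\emph{Step 1: A substitute for $p$.}
Let $H_0$ be the least integer greater than $E_q(-\ln a)$. Given $z$, $\x$, $H_0$ and $K(a)$, we can enumerate the tables $b$ with $K(b)\le K(a)$ and $E_q(-\ln b)<H_0$. The table $a$ is one of them. Let $b$ be the first that appears, and let $s=\ln(a/b)$. Then
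\[
K(b|z)=O(\ell),\qquad K(b)\le k+O(\ell),\qquad E_qs\le1.
\]
Put $t=K(p^*|b)$. Since $K(p^*|z)\le t+O(\ell)$, it suffices to bound $t$. By symmetry of information,
\begin{equation}\label{eq:symmetry}
K(b)-K(b|p^*)=k-t+O(\ell).
\end{equation}
Hence $K(b|p^*)\le t+O(\ell)$. Both $K(a,b|p^*)$ and $K(a,b|z)$ are therefore at most $t+O(\ell)$.

\medskip\noindent\emph{Step 2: The substitute is close to $p$.}
By Step 1, \eqref{eq:first} and \eqref{eq:second} hold for both $p$ and $q$, with $\tau=\beta(t+O(\ell))$. Let $V=E_ps^2$. Using \eqref{eq:second} for $q$ and then for $p$ gives
\[
E_qs^2\le2\hat Es^2+4\lambda^2\tau\le3V+8\lambda^2\tau.
\]
Using \eqref{eq:first} for both models, we find
\[
E_ps\le E_qs+\frac{4V+8\lambda^2\tau}{16\lambda}+32\lambda\tau\le1+\frac{V}{4\lambda}+\frac{65}2\lambda\tau.
\]
Here $E_ps=\KL(a\|b)+O(1)$, and $V\le2\lambda\,\KL(a\|b)+O(1)$ by \eqref{eq:bernstein}. Rearranging,
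\begin{equation}\label{eq:close}
\KL(a\|b)\le65\,\beta\lambda\,(t+O(\ell)).
\end{equation}

\noindent\emph{Step 3: A simpler model with a similar loss.}
Let $H=\lceil\KL(a\|b)/\ln2\rceil$, which is $O(N\log N)$. List the tables $v$ with $K(v)\le K(b)$, and attach to each the set $A_v$ of tables $u$ with $\KL(u\|v)\le H\ln2$. This condition is decidable, since it compares a product of rational powers of rational numbers with $2^H$. The list has a description of $O(\ell)$ bits.

Suppose that $a$ belongs to exactly $M$ of the sets. One of them is $A_b$, so $K(b|p^*)\le\log M+O(\ell)$. By Lemma~\ref{lem:cover} and \eqref{eq:symmetry}, there is a table $b'$ with
\begin{equation}\label{eq:simpler}
K(b')\le k-t+O(\ell),\qquad\KL(a\|b')\le H\ln2.
\end{equation}
Given $a$, $\x$, $H$ and the number $K(b')$, enumerate the tables of complexity at most $K(b')$ that satisfy the second inequality. Replacing $b'$ by the first of these, we may also assume that $K(a,b'|p^*)=O(\ell)$.

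Apply \eqref{eq:first} to $p$ and $s'=\ln(a/b')$, now with $\tau=O(\beta\ell)$. Together with \eqref{eq:bernstein}, this gives
\[
(\ln2)\big(L(b')-L(a)\big)=\hat Es'\le\tfrac98\KL(a\|b')+O(\beta\lambda\ell).
\]
Since $\frac98\cdot65/\ln2<106$, it follows from \eqref{eq:close} that
\begin{equation}\label{eq:loss}
L(b')\le L(p)+106\,\beta\lambda\,(t+O(\ell)).
\end{equation}

\noindent\emph{Step 4: Comparison at level $\gamma$.}
Choose $c$ so that $c\log N\ge212\lambda$ for all $N\ge2$, and let $\Delta=k-k_\gamma(\D_1)$. By \eqref{eq:monotone}, $C_\gamma(\D_1)\ge L(p)+\gamma(k-\Delta)$. On the other hand, by \eqref{eq:simpler} and \eqref{eq:loss},
\[
C_\gamma(\D_1)\le L(p)+106\,\beta\lambda\,(t+O(\ell))+\gamma\,(k-t+O(\ell)).
\]
Since $106\beta\lambda/\gamma\le\epsilon/2$, we obtain $(1-\epsilon/2)\,t\le\Delta+O(\ell)$. Hence $t\le(1+\epsilon)\Delta+O(\ell)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:levels}]
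Apply Theorem~\ref{thm:main} at level $\beta_j$, with $\epsilon=1$ and $\gamma=\beta_{j+1}$. The $j$-th term is at most $2(k_{\beta_j}(\D_1)-k_{\beta_{j+1}}(\D_1))$, and these bounds telescope.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We may assume $\epsilon<1$. Fix a rational $0<\rho\le\epsilon/4$. Draw $u\in\{0,1\}^n$ uniformly, and obtain $v$ by flipping each bit independently with probability $(1-\rho)/2$. Let $I>0$ be the mutual information between corresponding bits, and let $G=-\log\Pr(u|v)=-\log\Pr(v|u)$.

The two-function hypercontractivity theorem \cite[Chapters 9--10]{od} implies that
\[
\Pr(u\in A,\ v\in A')\le\big(|A|\,|A'|/4^n\big)^{1/(1+\rho)}\qquad\text{for all }A,A'\subseteq\{0,1\}^n.
\]
For a string $a$, let $i_u(a)=(n-K(u|a))_+$, and define $i_v(a)$ in the same way. At most $2^{n-i}$ strings $u$ have $i_u(a)\ge i$. Take a union bound over the values of $i_u,i_v$ and over $a$, using Kraft's inequality. With probability $1-o(1)$,
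\begin{equation}\label{eq:hyper}
i_u(a)+i_v(a)\le(1+\rho)\big(K(a)+3\log n\big)\qquad\text{for all }a.
\end{equation}
With probability $1-o(1)$ we also have $G=(1-I)n+o(n)$ and $K(u,v)\ge n+G-\log n$. Fix a pair with all three properties. Since $K(v)\le n+O(\log n)$ and $K(u|v)\le G+O(\log n)$, the last property gives
\[
K(v)=n+O(\log n),\qquad K(u|v)=G+O(\log n).
\]

Let $w_1=\lceil\beta\rceil-2$ and $w_2=\lfloor w_1/2\rfloor$. Then $1<\beta-w_1\le2$. For large $\beta$ we also have $w_2I\ge3$ and $w_1-w_2\ge\beta/3$. For each $1\le i\le n$, put in $\D_1$ exactly $w_1$ copies of $(i,u_i)$ and $w_2$ copies of $(n+i,v_i)$. Put in $\D_2$ exactly $n^2$ copies of $(n+i,v_i)$.

\medskip\noindent\emph{The solution of $\D_1$ is almost independent of $v$.}
Let $p$ be a $\beta$-minimal sufficient statistic of $\D_1$, let $k=K(p)$, and let $a$ be its rounding from Lemma~\ref{lem:round}. That lemma and the optimality of $p$ give $K(a)=k+O(\log n)$. Write $i_u=i_u(a)$ and $i_v=i_v(a)$. Coding $u$ and $v$ with the probabilities in $a$ shows that
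\[
L_{\D_1}(p)\ge w_1(n-i_u)+w_2(n-i_v)-O(\log n).
\]
The model that stores $u$, and predicts $v$ by $\Pr(v|u)$, shows that
\[
L_{\D_1}(p)+\beta k\le w_2G+\beta n+O(\log n)\le(w_1+w_2-1)n+o(n).
\]
Hence $w_1i_u+w_2i_v\ge\beta k+n-o(n)$. By \eqref{eq:hyper}, $w_1(i_u+i_v)\le(1+\rho)\beta k+O(\log n)$. Subtracting,
\[
(w_1-w_2)\,i_v+n-o(n)\le\rho\beta k.
\]
So $k=\Omega(n)$ and $i_v\le3\rho k$. Symmetry of information now gives $K(a|v)\ge(1-3\rho)k-O(\log n)$.

\medskip\noindent\emph{The solution of the union contains only $v$.}
Let $z$ be a shortest program for a $\beta$-sufficient statistic of the union. The model that stores $v$, and predicts $u$ by $\Pr(u|v)$, shows that
\[
C_\beta(\D_1\sqcup\D_2)\le w_1G+\beta n+O(\log n).
\]
This is $O(n)$, so the statistic gives probability more than $2/3$ to every label of $\D_2$. Hence $K(v|z)=O(\log n)$. Put $\sigma=K(z|v)$. Then $|z|\ge n+\sigma-O(\log n)$ and $K(u|z)\ge G-\sigma-O(\log n)$. The loss of the statistic is at least $w_1K(u|z)-O(\log n)$, so
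\[
C_\beta(\D_1\sqcup\D_2)\ge w_1(G-\sigma)+\beta(n+\sigma)-O(\log n).
\]
Since $\beta-w_1>1$, we get $\sigma=O(\log n)$. Finally, by Lemma~\ref{lem:round},
\[
K(p|z)\ge K(a|z)-O(\log n)\ge K(a|v)-O(\log n)\ge(1-\epsilon)k
\]
for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inputs}]
Choose $u\in\mathbb F_2^n$ and $v\in\mathbb F_2^{2n}$ with $K(u,v)\ge3n$. Then $K(u)\ge n-O(\log n)$ and $K(v)\ge2n-O(\log n)$. Let $x=(x',x'')$ be uniform on the hyperplane $u\cdot x'=v\cdot x''$, and let $y$ be the common value of the two sides. Let $\D_2$ contain $n^2/2$ copies of each $(i,v_i)$, rounded up or down so that it has $n^3$ samples.

Let $f$ be a $\gamma$-sufficient statistic of $\D_1$, with $\gamma\le N/(40n)$. The rule $y=u\cdot x'$ has zero loss. Therefore $K(f)\le n+O(\log n)\le2n$ and $L_{\D_1}(f)\le2\gamma n\le N/20$. Since $1-f\le-\log f$, the sample mean of $f(y|x)$ is at least $0.95$. By Hoeffding's inequality, with probability $1-o(1)$ this mean is within $0.05$ of its expectation, simultaneously for all models of complexity at most $2n$. On that event, $\E f(y|x)\ge0.9$.

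Let $\phi(x)=f(0|x)-f(1|x)$ on $\mathbb F_2^{3n}$. The density of $x$ with respect to the uniform distribution is $1+(-1)^{u\cdot x'+v\cdot x''}$. Hence the Fourier coefficients of $\phi$ satisfy
\[
\hat\phi(u,0)+\hat\phi(0,v)=\E\big[(-1)^y\phi(x)\big]\ge0.8.
\]
By Parseval's identity, at most $9$ coefficients exceed $1/3$. Their indices can be enumerated from $n$ and any program for $f$. The index $(0,v)$ is not among them, because $K(v)$ is too large. So $(u,0)$ is among them, and
\[
K(u|z)\le K(f|z)+O(\log n)\qquad\text{for every string }z.
\]
Taking $z$ empty gives $K(f)=n+O(\log n)$.

Now let $z$ be a shortest program for a $\beta$-sufficient statistic of the union. A model that stores only $v$ has zero loss on both tasks. So $|z|\le2n+O(\log n)$, and the statistic has loss at most $3\beta n$. As in the previous proof, this forces $K(v|z)=O(\log n)$. Therefore $3n\le K(u,v)\le|z|+K(u|z)+O(\log n)$. It follows that $K(f|z)\ge n-O(\log n)$, in particular for $\gamma=\beta$.
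\end{proof}

\subsection{Sampled tasks}

\begin{lemma}\label{lem:packing}
Let $r$ be an integer power of $2$ and let $q$ be a model. Suppose that every model $f$ with $h^2(f,q)\le121r$ has $K(f)\ge\kappa_0$. Fix $j$, and put $w=K(\mu)+K(\log r)+\log(j+2)$. Then at most $2^{j-\kappa_0+O(w)}$ models $f$ satisfy $K(f)=j$ and $h^2(f,q)\le r$. For each of them, and for every string $z$,
\[
K(f|z)\le K(q|z)+j-\kappa_0+O(w).
\]
\end{lemma}

\begin{proof}
Measure distances by $h/\sqrt r$. From $\mu$ and $r$, compute a finite set $F$ and an order $n_0$ with $2\mu(\X\setminus F)+|\Y|n_0^{-2}\le r$. Every model is within distance $1$ of each of its roundings of order $n_0$ on $F$.

Run the rounding procedure on each string $e$ of length $j$. If it halts with a table, call this table $T(e)$. For any table $T$, let $A(T)$ be the set of those $e$ for which $T(e)$ is at distance less than $4$ from $T$. This set can be enumerated given $T$, $\mu$, $r$ and $j$.

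Let $T$ be the rounding of $q$ obtained from a shortest program for $q$ given $z$. For each model $f$ in the statement, $T(f^*)$ is within distance $3$ of $T$, so $f^*\in A(T)$. Both claims will follow if we show that $i=\lfloor\log|A(T)|\rfloor\le j-\kappa_0+O(w)$ whenever $A(T)$ is nonempty.

Enumerate the tables $T'$ with $|A(T')|\ge2^i$. For each, estimate to within $1$ its distance from the tables kept so far, and keep it if all estimates are at least $9$. Kept tables are at least $8$ apart, so their sets $A(T')$ are disjoint. Thus at most $2^{j-i}$ tables are kept, and each defines a model of complexity at most $j-i+O(w)$. Some kept table is within distance $10$ of $T$, hence within distance $11$ of $q$. Therefore $\kappa_0\le j-i+O(w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampled}]
Constants in this proof may depend on $\beta$. Let $k=\kappa(\delta^2/N)$, and let $f_0$ be a model that attains this minimum. The laws of $N$ samples from $\mu\theta$ and from $\mu f_0$ are at total variation distance at most $\sqrt N\,h(\theta,f_0)\le\delta$. At a cost of $\delta$ in probability, we may assume that $\D_1$ is sampled from $\mu f_0$.

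Put $\Gamma(f)=L_{\D_1}(f_0)-L_{\D_1}(f)$ and $\eta=\min(1/\beta,1-1/\beta)$. Then
\[
\E\,2^{\Gamma(f)}\le1,\qquad\E\,2^{\Gamma(f)/\beta}\le\big(1-\eta h^2(f_0,f)\big)^N\le2^{-\eta Nh^2(f_0,f)}.
\]
The second bound follows by summing the inequality $s^{1-\eta}t^\eta\le(1-2\eta)s+2\eta\sqrt{st}$, with $(s,t)=(f_0,f)$ or $(f,f_0)$. Let $\pi$ be any fixed family of positive weights on models, with finite total $Z$. By Markov's inequality, each of the following holds with probability at least $1-\delta$, simultaneously for all $f$ in the family:
\begin{align}
\Gamma(f)&\le\log\frac{Z}{\delta\,\pi(f)},\label{eq:m1}\\
\frac{\Gamma(f)}\beta+\eta Nh^2(f_0,f)&\le\log\frac{Z}{\delta\,\pi(f)}.\label{eq:m2}
\end{align}
The same is true for weights on joint models, with $\Gamma$ and $h$ evaluated on their first components. We use these bounds five times in total.

Let $p$ be a $\beta$-minimal sufficient statistic of $\D_1$. Let $\bar q$ be one of the union, with first component $q$, and put $z=\bar q^{\,*}$.

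\medskip\noindent\emph{Step 1: $p$ is close to $f_0$.}
Optimality gives
\begin{equation}\label{eq:popt}
\Gamma(p)\ge\beta\,(K(p)-k).
\end{equation}
Take $\pi(f)=2^{-K(f)}$, so that $Z\le1$. Then \eqref{eq:m1} gives $K(p)\le J_1$ for a fixed $J_1=O(m)$, and \eqref{eq:m2} gives $Nh^2(f_0,p)=O(m)$.

\medskip\noindent\emph{Step 2: $q$ is close to $f_0$.}
Let $G=C_\beta(\D_2)/\beta=O(n)$, and write $L_2$ for the loss of a joint model on the second task. Comparing $\bar q$ with the pair formed by $f_0$ and a sufficient statistic of $\D_2$, we get
\begin{equation}\label{eq:qopt}
\Gamma(q)/\beta\ge K(\bar q)+L_2(\bar q)/\beta-G-k-O(1).
\end{equation}
By \eqref{eq:m1} with weights $2^{-K(\bar f)}$, this implies $K(\bar q)\le J$ for a fixed $J$ with $n\le J=O(n+m)$. On joint models of complexity at most $J$, now take the weights
\[
\pi(\bar f)=2^{-K(\bar f)-L_2(\bar f)/\beta}.
\]
We claim that their total is $Z\le J^{O(1)}2^{-G}$. Since $\log J=O(m)$, the claim together with \eqref{eq:m2} and \eqref{eq:qopt} gives $Nh^2(f_0,q)=O(m)$.

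To prove the claim, note that the models with $L_2>\beta G$ contribute at most $2^{-G}$, by Kraft's inequality. For integers $j\le J$ and $0\le l\le\beta G$, let $M$ be the number of joint models with complexity $j$ and $l\le L_2<l+1$. List the strings of length $j$ for which rounding the second component, with order $n$ and on all inputs of length at most $n$, halts with a table. Attach to each string the set of datasets of at most $n$ bits on which its table has loss at most $l+2$. The dataset $\D_2$ belongs to at least $M$ of these sets.

If $M\ge1$, Lemma~\ref{lem:cover} provides a listed string whose table is a model of complexity at most $j-\log M+O(\log J)$, with loss at most $l+2$ on $\D_2$. Hence
\[
G\le l/\beta+j-\log M+O(\log J),\qquad\text{that is,}\qquad M\,2^{-j-l/\beta}\le J^{O(1)}2^{-G}.
\]
Summing over $j$ and $l$ proves the claim.

\medskip\noindent\emph{Step 3: Counting the nearby models.}
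By Steps 1 and 2, we can fix an integer power of two $r=\Theta(m/N)$ such that $p$, $q$ and $\theta$ are all within Hellinger distance $\sqrt r/2$ of $f_0$. Then $h^2(p,q)\le r$. Every model within $11\sqrt r$ of $q$ or of $f_0$ is within $12\sqrt r$ of $\theta$, and so has complexity at least $\kappa_0=\kappa(144r)$. Put
\[
W=K(\mu)+\log(m/\delta)+\log\log N.
\]
Lemma~\ref{lem:packing}, centered at $q$, gives
\begin{equation}\label{eq:recover}
K(p|z)\le K(p)-\kappa_0+O(W).
\end{equation}
The same lemma, centered at $f_0$, shows that the weights $2^{-K(f)}$ of the models with $K(f)\le J_1$ and $h^2(f_0,f)\le r$ have total at most $2^{-\kappa_0+O(W)}$. This family does not depend on the sample, and it contains $p$. Applying \eqref{eq:m1} to it, and using \eqref{eq:popt}, we find
\[
\beta\,(K(p)-k)\le K(p)-\kappa_0+O(W).
\]
Equivalently, $(\beta-1)(K(p)-\kappa_0)\le\beta(k-\kappa_0)+O(W)$. Substituting this in \eqref{eq:recover}, and choosing $c$ with $144r\le cm/N$, completes the proof.
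\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sizes}]
The function $\psi(i)=\kappa(2^{-i})$ is non-decreasing on the integers, with values in $[0,K(\theta)]$. There is a positive integer $w=O(\log(m/\delta))$ such that, whenever $2^j\le N<2^{j+1}$, the bracket in Theorem~\ref{thm:sampled} is at most $\psi(j+w)-\psi(j-w)$. These differences sum to at most $2wK(\theta)$. So at most $K(\theta)$ of them exceed $2w$.
\end{proof}

\begin{remark}\label{rem:limit}
The constant bound \eqref{eq:old} follows from the same estimates, by the argument of \cite{bc}. Suppose that $\beta>1$, that $\mu$ has full support, and that $\theta$ is computable. Let $\D_2$ be an independent i.i.d.\ sample, of any size, from a source with computable conditional distribution $\theta_2$. Apply \eqref{eq:m1} and \eqref{eq:m2} to $\D_1$ with reference model $\theta$, and to the union with reference model $(\theta,\theta_2)$. With probability at least $1-4\delta$, the quantities $K(p)$, $K(\bar q)$, $Nh^2(\theta,p)$ and $Nh^2(\theta,q)$ are all $O(K(\theta)+K(\theta_2)+\log(1/\delta))$. Only finitely many models have such a complexity. Hence $p=q=\theta$ for large $N$, and the distance is $O(1)$.
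\end{remark}

\subsection{Finite alphabets}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Put $\omega=|\X|\log\log N$. For a dataset $\D$ with at most $N$ samples, let $N_x$ be the number of occurrences of $x$, and let $\hat\theta(y|x)$ be the empirical frequencies. The \emph{excess loss} of a model $f$ is $R(f)=L_\D(f)-L_\D(\hat\theta)$. Since relative entropy dominates the squared Hellinger distance,
\begin{equation}\label{eq:excess}
R(f)\ge\sum_{x,y}N_x\Big(\sqrt{\hat\theta(y|x)}-\sqrt{f(y|x)}\Big)^2.
\end{equation}

\noindent\emph{A summary of the dataset.}
For each $x$ with $N_x>0$, let $M_x$ be the least power of $2$ with $M_x\ge\sqrt{N_x}$. Let $\xi_{xy}$ be the least multiple of $1/M_x$ greater than $\hat\theta(y|x)^{1/2}$. The \emph{summary} $\sigma$ of $\D$ is the list of these $x$, $M_x$ and $\xi_{xy}$. It has $O(|\X|\log N)$ bits.

Let $f_\sigma(y|x)$ be proportional to $\xi_{xy}^2$. Fix $x$ and write $s_y=\hat\theta(y|x)^{1/2}$. Using $\ln t\le t-1$, the relative entropy of $\hat\theta(\cdot|x)$ from $f_\sigma(\cdot|x)$, in nats, is
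\[
\sum_y2s_y^2\ln\frac{s_y}{\xi_{xy}}+\ln\sum_y\xi_{xy}^2\le\sum_y(\xi_{xy}-s_y)^2\,\frac{\xi_{xy}+2s_y}{\xi_{xy}}\le\frac{3|\Y|}{N_x}.
\]
Thus $R(f_\sigma)=O(|\X|)$.

Conversely, suppose that $R(f)\le\log^2N$. By \eqref{eq:excess}, the integer $M_x\xi_{xy}$ differs from $M_x\sqrt{f(y|x)}$ by at most $2\log N+1$. Each $M_x$, and each of these corrections, can be specified with $O(\log\log N)$ bits. So
\begin{equation}\label{eq:summary}
K(\sigma|z)\le K(f|z)+O(\omega)\qquad\text{for every string }z.
\end{equation}

\noindent\emph{The upper bound.}
Let $\sigma_1$ be the summary of $\D_1$, and let $p_1$ be a $\beta$-minimal sufficient statistic of $\D_1$. Let $z$ be a shortest program for one of the union, and let $q$ be its first component. By \eqref{eq:stable} with $f=f_{\sigma_1}$, both $p_1$ and $q$ have excess loss at most $\log^2N$ on $\D_1$, for large $N$. By \eqref{eq:summary}, both $K(\sigma_1|p_1^*)$ and $K(\sigma_1|z)$ are $O(\omega)$.

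Comparing $p_1$ with $f_{\sigma_1}$ also gives $K(p_1)\le K(\sigma_1)+O(\omega)$. By symmetry of information,
\begin{equation}\label{eq:equivalent}
K(p_1^*|\sigma_1)=O(\omega),\qquad k_\beta(\D_1)=K(\sigma_1)+O(\omega).
\end{equation}
Therefore $K(p_1^*|z)=O(\omega)$.

\medskip\noindent\emph{The formula in part 2.}
If $|\D_2|\le N$, the same statements hold for its summary $\sigma_2$ and its $\beta$-minimal sufficient statistics $p_2$. Together with \eqref{eq:summary}, they give $K(p_2|p_1)=K(\sigma_2|\sigma_1)+O(\omega)$. The string $z$ determines both summaries up to $O(\omega)$ bits, and comparison with the joint model $(f_{\sigma_1},f_{\sigma_2})$ gives $|z|\le K(\sigma_1,\sigma_2)+O(\omega)$. So
\[
k_\beta(\D_1\sqcup\D_2)=K(\sigma_1,\sigma_2)+O(\omega).
\]
Subtract the second identity in \eqref{eq:equivalent} and use symmetry of information.

\medskip\noindent\emph{The lower bound.}
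From here on, constants may depend on $\X$ and $\beta$. Let $J$ be the largest power of $2$ with $|\X|4^J\le N$. Then $\log J=\log\log N-O(1)$ and $K(J)=O(\log\log J)$. Choose numbers $\theta_x\in[1/4,1/2)$, each with $J$ binary digits, such that the vector $\theta$ has $K(\theta)\ge|\X|(J-2)$.

Let $I$ be the set of positive multiples of $\log^2J$ that do not exceed $J$. For $\bi=(i_x)\in I^\X$, put $|\bi|=\sum_xi_x$, and obtain $\theta^\bi$ by truncating each $\theta_x$ to $i_x$ digits. By the choice of $\theta$, we have $K(\theta^\bi)=|\bi|+O(\log J)$. Define two kinds of datasets with binary labels. In $\D^\bi$, the input $x$ occurs $4^{i_x}$ times, and the label $1$ has frequency $\theta^\bi_x$. In $\D_2$, the input $x$ occurs $16^J$ times, and the label $1$ has frequency $\theta_x$.

We first show that distinct datasets $\D^\bi$ have no $\beta$-sufficient statistic in common. If $p$ is one for $\D^\bi$, comparison with $\theta^\bi$ gives $K(p)\le|\bi|+O(\log J)$ and $R(p)=O(J)$. By \eqref{eq:excess},
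\[
|p(1|x)-\theta_x|=O\big(\sqrt J\,2^{-i_x}\big).
\]
Suppose that $p$ is also sufficient for $\D^{\bi'}$, where $\bi'\ne\bi$, and let $\bi''$ be the coordinatewise maximum of $\bi$ and $\bi'$. Then $p^*$ determines $\theta^{\bi''}$ up to $O(\log J)$ bits. Hence $|\bi''|\le\min(|\bi|,|\bi'|)+O(\log J)$. But $|\bi''|\ge\min(|\bi|,|\bi'|)+\log^2J$, which is a contradiction for large $J$.

Next we show that the unions have few solutions altogether. Let $z$ be a shortest program for a $\beta$-sufficient statistic of some $\D^\bi\sqcup\D_2$. The model that uses $\theta$ on both components has excess loss $O(1)$, since $|\theta_x-\theta^\bi_x|\le2^{-i_x}$ and $\theta_x\in[1/4,1/2)$. So $|z|\le K(\theta)+O(1)$, and the statistic has excess loss $O(J)$. By \eqref{eq:excess}, its second component approximates each $\theta_x$ to within $O(\sqrt J\,4^{-J})$.

Thus one fixed algorithm, which rounds to $J$ digits, computes $\theta$ from $J$ and any such $z$. By the coding theorem, the sum of $2^{-|z|}$ over all these strings $z$ is at most $2^{-K(\theta|J)+O(1)}\le2^{-K(\theta)+K(J)+O(1)}$. Their number is therefore at most $2^{K(J)+O(1)}=(\log J)^{O(1)}$.

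Suppose that $d_\beta(\D^\bi\sqcup\D_2\to\D^\bi)\le d$ for all $\bi$. Then $|I|^{|\X|}$ distinct models each have complexity at most $d$ given one of these strings. Hence $|I|^{|\X|}\le2^d(\log J)^{O(1)}$, and
\[
d\ge|\X|\log J-O(\log\log J)=(1-o(1))\,|\X|\log\log N.\qedhere
\]
\end{proof}

\end{document}
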